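# A Complexity Dichotomy for Nondegenerate Multiplier Rules in Multiobjective Optimization with Semialgebraic Lipschitzian Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplier rules at calm solutions of smooth multiobjective problems are classified by the cost of computing their multipliers. Each equilibrium constraint is given by the graph of a fixed locally Lipschitz map, which may be any semialgebraic one with algebraic coefficients. A rule confines the multiplier of each such constraint to a closed cone. It is assumed to be necessary for optimality and nondegenerate. If the cone contains the limiting normal cone of the tangent cone to the graph, then $\varepsilon$-accurate multipliers can be computed in time polynomial in the input length, the calmness modulus, and $1/\varepsilon$. Otherwise the task is PPAD-hard, even for a fixed accuracy and a fixed modulus. Thus, unless PPAD is solvable in polynomial time, Mordukhovich stationarity of the linearized problem is the sharpest tractable rule of this kind. Applications are given to conic complementarity constraints and to weak vector variational inequality constraints over semialgebraic convex sets.

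## 1. Introduction

We study the multiobjective problem with equilibrium constraints

$$
\text{(MOPEC)}\qquad \min f(x)\quad\text{s.t.}\quad g(x)\in-\mathbb R^r_+,\qquad q_i(x)\in\operatorname{gph}\Phi,\quad i=1,\dots,l. \tag{1}
$$

Here $f:\mathbb R^n\to\mathbb R^p$, $g:\mathbb R^n\to\mathbb R^r$, and $q_i:\mathbb R^n\to\mathbb R^{k+m}$ are continuously differentiable, and equations are written as pairs of inequalities. The map $\Phi:\mathbb R^k\to\mathbb R^m$ is locally Lipschitz with $\Phi(0)=0$. It describes the type of equilibrium and is fixed, whereas $n,p,r,l$ vary. We examine a feasible point $\hat x$ with $q_i(\hat x)=0$ for all $i$.

The model includes nonsmooth equations. By Minty's parametrization [1], it also includes generalized equations with a maximal monotone operator, and hence variational inequalities and conic complementarity constraints. We use the following assumptions.

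- **(A1)** The directional derivative $\Pi(w):=\Phi'(0;w)$ exists for every $w$.
- **(A2)** The map $\Pi$ is directionally differentiable at every point.
- **(A3)** For rational $w$, the value $\Pi(w)$ can be computed to accuracy $\gamma$ in time polynomial in the length of $w$ and in $1/\gamma$.

All three hold when $\Phi$ is semialgebraic, by which we always mean with algebraic coefficients. Under (A1), the tangent cone to $\operatorname{gph}\Phi$ at the origin is $D:=\operatorname{gph}\Pi$.

Zhu and Li [2] showed that calmness of a multiobjective problem with equilibrium constraints is equivalent to exact penalization, and that calmness of order 1 implies Mordukhovich (M-) stationarity. They motivated this conclusion by the view, attributed to Ye and Zhu [3], that only strong stationarity is stronger. As a statement about necessary conditions, this view has since been revised. Harder [4] found sign conditions strictly between strong and M-stationarity that remain necessary for complementarity constraints. Further refinements are due to Gfrerer [5, 6] and to Benko and Gfrerer [7]. The classical minimality theorems for limiting subdifferentials, such as Ioffe's [8], assume stability under limits of nearby points, which a multiplier rule need not have.

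Less is known about computing multipliers. The finite procedures in [5, 7] produce M-multipliers or a descent direction for polyhedral disjunctive constraints. Tian and So [9] proved hardness of testing stationarity of piecewise affine functions. Kornowski and Shamir [10] proved oracle lower bounds for approaching stationary points of Lipschitz functions. In our setting the solution $\hat x$ is given and multipliers are known to exist, so only the choice of rule can cause difficulty.

The purpose of this work is to determine which rules can be certified efficiently. A rule is a closed cone $K$ to which the multiplier of each equilibrium constraint must belong. It is nondegenerate if a zero multiplier for the value of $\Phi$ forces a zero multiplier for its argument. Necessity alone does not single out the limiting normal cone: the intersection of all necessary nondegenerate rules is the Fréchet cone $\widehat N(D,0)$ (Proposition 8). Efficiency does single it out. Our main result, Theorem 14, states the following.

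> Under (A1)–(A3), a necessary nondegenerate rule $K$ has efficiently computable approximate multipliers if $K\supset N(D,0)$. Otherwise, computing them to a fixed accuracy is PPAD-hard.

The positive half adapts the projected gradient method on a nonconvex set, whose relation to M-stationarity is known; see [11]. The main contribution is the lower bound, which needs no formula for the normal cone and no polyhedrality. From any omitted normal vector we build a slightly nonlinear relation between the multipliers of two constraints. We amplify this relation by repetition, in the spirit of Moore and Shannon [12], and then reduce from the Pure-Circuit problem of Deligkas, Fearnley, Hollender, and Melissourgos [13].

Section 2 collects the tools. Section 3 proves the dichotomy. Section 4 applies it to complementarity and variational inequality constraints.

## 2. Notations and Preliminaries

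We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $d(\cdot,S)$ for the distance to $S$. The unit simplex in $\mathbb R^p$ is $\Delta_p$, and $s_+:=\max\{s,0\}$ is taken componentwise. Cones contain the origin and need not be convex.

For a closed set $S$ and $z\in S$, the Fréchet normal cone $\widehat N(S,z)$ consists of all $\lambda$ with $\langle\lambda,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in S$. The limiting normal cone $N(S,z)$ consists of all limits of Fréchet normals at points of $S$ tending to $z$. If $\bar z$ is a nearest point of $S$ to $\xi$, then $\xi-\bar z\in\widehat N(S,\bar z)$. For a closed cone $D$, scaling gives

$$
\widehat N(D,0)=\{\lambda\mid\langle\lambda,z\rangle\le0\ \ \forall z\in D\},\qquad N(D,0)=\operatorname{cl}\bigcup_{z\in D}\widehat N(D,z). \tag{2}
$$

**Proposition 1** (see [14]). *If $\Psi$ is Lipschitz near $w\in\mathbb R^k$ and directionally differentiable at $w$, then $\Psi'(w;\cdot)$ is positively homogeneous and Lipschitz, and*

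$$
\Psi(w+v)=\Psi(w)+\Psi'(w;v)+o(\|v\|).
$$

A bounded semialgebraic function of one variable has one-sided limits. Hence a locally Lipschitz semialgebraic map is directionally differentiable, and its directional derivative is again semialgebraic [15]. This gives (A1) and (A2). By quantifier elimination, a fixed formula decides whether a coordinate of $\Pi(w)$ exceeds a given number, so bisection gives (A3).

**Proposition 2** (see [16, 17]). *Let $X$ be a nonempty compact convex subset of a Euclidean space.*

(i) *If $Y$ is a nonempty convex subset of a Euclidean space and $\phi$ is affine in each argument, then $\max_X\inf_Y\phi=\inf_Y\max_X\phi$.*

(ii) *A map $X\rightrightarrows X$ with closed graph and nonempty convex values has a fixed point.*

The class PPAD [18] is the class of total search problems for which computing a Brouwer fixed point is complete. An instance of **Pure-Circuit** has a finite set of nodes and a set of gates, each node being the output of exactly one gate. One must assign a value in $\{0,1,\bot\}$ to every node so that the following conditions hold.

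- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Proposition 3** (see [13, Theorem 2.1]). *Pure-Circuit is PPAD-complete.*

We also need an elementary estimate.

**Lemma 4.** *Let $\psi:\mathbb R^k\to\mathbb R$ be positively homogeneous and Lipschitz with constant $\ell\ge0$. For every $w\in\mathbb R^k$, the set*

$$
X:=\{a\mid\|a\|\le\ell,\ \langle a,w\rangle\le\psi(w)\}
$$

*is nonempty, and $\max_{a\in X}\langle a,v\rangle\ge\psi(v)$ for all $v\in\mathbb R^k$.*

*Proof.* By Proposition 2(i),

$$
\max_{\|a\|\le\ell}\ \inf_{s\ge0}\ \{\langle a,v-sw\rangle+s\psi(w)\}=\inf_{s\ge0}\ \{\ell\|v-sw\|+\psi(sw)\}\ge\psi(v).
$$

The inner infimum on the left equals $\langle a,v\rangle$ if $a\in X$, and $-\infty$ otherwise. □

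## 3. Calmness, Multiplier Rules, and Their Complexity for (MOPEC)

Assumption (A1) is in force throughout this section. We use the order 1 calmness condition of [2, Definition 7], written for (1), and keep track of its constant.

**Definition 5.** (MOPEC) is *calm at $\hat x$ with modulus $\rho\ge1$* if

$$
\max_j\,[f_j(x)-f_j(\hat x)]+\rho\|(u,v)\|_1\ge0 \tag{3}
$$

for all $(x,u,v)$ near $(\hat x,0,0)$ such that $g(x)+u\le0$ and $q_i(x)+v_i\in\operatorname{gph}\Phi$ for all $i$.

Taking $(u,v)=0$ shows that $\hat x$ is then a local weak efficient solution. Put $F:=\nabla f(\hat x)$ and $J:=\nabla(q_1,\dots,q_l)(\hat x)$, and let the rows of $A$ be the gradients of the active inequalities. The multiplier equation is

$$
F^T\alpha+A^T\beta+J^T\lambda=0,\qquad\alpha\in\Delta_p,\quad\beta\ge0,\quad\lambda=(\lambda_1,\dots,\lambda_l)\in(\mathbb R^{k+m})^l. \tag{4}
$$

**Definition 6.** A *rule* is a closed cone $K\subset\mathbb R^k\times\mathbb R^m$. An *$\varepsilon$-multiplier* for $K$ is a triple $(\alpha,\beta,\lambda)$ with $\alpha\in\Delta_p$, $\beta\ge0$, and

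$$
\|F^T\alpha+A^T\beta+J^T\lambda\|_\infty\le\varepsilon,\qquad d(\lambda_i,K)\le\varepsilon\quad\text{for all }i.
$$

The rule is called

(i) *necessary* if every problem (1) that is calm at $\hat x$ has a $0$-multiplier;

(ii) *nondegenerate* if $(a,0)\in K$ implies $a=0$;

(iii) *tractable* if an $\varepsilon$-multiplier can be computed in time polynomial in the input length and $\rho/\varepsilon$, given rational $F,A,J,\rho$ of a problem that is calm with modulus $\rho$ and a rational $\varepsilon\in(0,1]$;

(iv) *PPAD-hard* if, for some constants $\varepsilon>0$ and $\rho\ge1$, Pure-Circuit reduces in polynomial time to the task in (iii).

Strong stationarity is the rule $\widehat N(D,0)$, and M-stationarity is the rule $N(\operatorname{gph}\Phi,0)$. Both are nondegenerate because $\Phi$ is Lipschitz, and so is the rule given by Clarke's generalized Jacobian.

Let $P_\rho$ be the polytope of all $\lambda$ with $\|\lambda\|_\infty\le\rho$ that satisfy (4) for some $\alpha$ and $\beta$.

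**Lemma 7.** *Let (MOPEC) be calm at $\hat x$ with modulus $\rho$. For every $z\in D^l$ there is $\lambda\in P_\rho$ with $\langle\lambda_i,z_i\rangle\le0$ for all $i$.*

*Proof.* Write $z_i=(w_i,\Pi(w_i))$. Apply (3) with $x=\hat x+td$, $u=-g(x)_+$, and $v_i=(tw_i,\Phi(tw_i))-q_i(x)$. Dividing by $t$ and letting $t\downarrow0$, we obtain

$$
\max_j(Fd)_j+\rho\|(Ad)_+\|_1+\rho\|Jd-z\|_1\ge0\qquad\forall d\in\mathbb R^n.
$$

The left side is the maximum of $\langle\alpha,Fd\rangle+\langle\beta,Ad\rangle+\langle\lambda,Jd-z\rangle$ over $\alpha\in\Delta_p$, $0\le\beta_j\le\rho$, and $\|\lambda\|_\infty\le\rho$. Proposition 2(i) therefore gives $\lambda\in P_\rho$ with $\langle\lambda,z\rangle\le0$.

Apply this conclusion to $(s_1z_1,\dots,s_lz_l)$ for every $s\in\Delta_l$. A second use of Proposition 2(i) yields $\min_{\lambda\in P_\rho}\max_i\langle\lambda_i,z_i\rangle\le0$. □

We first show that necessary rules are plentiful. The fixed point argument is in the spirit of Harder's results [4] for complementarity constraints.

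**Proposition 8.** *Every necessary rule contains $\widehat N(D,0)$. Every vector outside $\widehat N(D,0)$ is omitted by some necessary nondegenerate rule.*

*Proof.* Let $\lambda^0\in\widehat N(D,0)$ and $\gamma>0$. Consider the constraint $x\in\operatorname{gph}\Phi$ with the $2(k+m)$ objectives $-\langle\lambda^0,x\rangle\pm\gamma x_j$. Their maximum is Lipschitz. By (2) and Proposition 1, it is nonnegative on $\operatorname{gph}\Phi$ near $0$. So the problem is calm at $0$. Every solution of (4) has $\|\lambda-\lambda^0\|\le\gamma$. Since rules are closed, every necessary rule contains $\lambda^0$.

For a $k\times m$ matrix $B$ and $\lambda=(a,b)$, put

$$
z_B(\lambda):=(a+Bb,\Pi(a+Bb)),\qquad K_B:=\{\lambda\mid\langle\lambda,z_B(\lambda)\rangle\le0\}.
$$

The set $K_B$ is a closed cone. It is nondegenerate because $\langle\lambda,z_B(\lambda)\rangle=\|a\|^2$ when $b=0$. For a calm problem, the map

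$$
\lambda\mapsto\{\mu\in P_\rho\mid\langle\mu_i,z_B(\lambda_i)\rangle\le0\ \ \forall i\}
$$

has a fixed point by Lemma 7 and Proposition 2(ii). Thus $K_B$ is necessary.

Finally, let $\lambda=(a,b)\notin\widehat N(D,0)$, and choose $w$ with $\langle\lambda,(w,\Pi(w))\rangle>0$. If $b\ne0$, choose $B$ with $a+Bb=w$; then $\lambda\notin K_B$. If $b=0$, every $K_B$ omits $\lambda$. □

The cones $N(D,0)$ and $\widehat N(D,0)$ coincide only if $\Pi$ is linear. Indeed, at a point of differentiability of $\Pi$ the Fréchet normals form an $m$-dimensional subspace, and equality of the cones would make $D$ orthogonal to it. Hence every nonlinear $\Pi$ has necessary nondegenerate rules that omit part of $N(D,0)$.

**Theorem 9.** *The rule $N(D,0)$ is necessary. Under (A3), it is tractable: an $\varepsilon$-multiplier satisfying (4) exactly is obtained from $O(l\rho^2/\varepsilon^2)$ convex quadratic programs and polynomial additional work.*

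*Proof.* Put $R:=(k+m)\rho$ and $\gamma:=\varepsilon^2/(48R)$. By rounding the values of $\Pi$ on a grid whose mesh is a small constant multiple of $\gamma$, we obtain a set $E$ of grid points that contains $0$ and is within Hausdorff distance $\gamma$ of $D$. Define

$$
V(z):=\max_{\lambda\in P_\rho}\Big\{-\langle\lambda,z\rangle-\tfrac12\|\lambda\|^2\Big\}.
$$

The maximizer $\lambda(z)$ is the projection of $-z$ onto $P_\rho$, and $\nabla V=-\lambda(\cdot)$ is $1$-Lipschitz. Consequently, if $\lambda=\lambda(z)$ and $z'$ differs from $z$ only in block $i$, then

$$
V(z')\le V(z)+\tfrac12\big(\|z_i'-z_i-\lambda_i\|^2-\|\lambda_i\|^2\big). \tag{5}
$$

Start with $z=0$. If some block satisfies

$$
d(z_i+\lambda_i,E)^2\le\|\lambda_i\|^2-\varepsilon^2/8,
$$

replace $z_i$ by a nearest point of $E$ to $z_i+\lambda_i$ and recompute $\lambda$. Otherwise stop.

By (5), each replacement lowers $V$ by at least $\varepsilon^2/16$. We have $V(0)\le0$, and Lemma 7 gives $V\ge-lR\gamma-lR^2/2\ge-2lR^2$ on $E^l$. So there are at most $32lR^2/\varepsilon^2$ replacements.

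At termination, fix $i$ and let $\bar z$ be a nearest point of $D$ to $\xi:=z_i+\lambda_i/2$. Then $\|\bar z-\xi\|\le\|\lambda_i\|/2+\gamma$. The stopping test and the bound $d(z_i+\lambda_i,E)\le R$ give

$$
\|\bar z-z_i-\lambda_i\|^2\ge\|\lambda_i\|^2-\varepsilon^2/8-2\gamma R.
$$

By the parallelogram law,

$$
\|\bar z-z_i\|^2=2\|\bar z-\xi\|^2+\tfrac12\|\lambda_i\|^2-\|\bar z-z_i-\lambda_i\|^2\le\frac{\varepsilon^2}8+4\gamma R+2\gamma^2\le\frac{\varepsilon^2}4.
$$

Since $\lambda_i+2(z_i-\bar z)=2(\xi-\bar z)\in N(D,0)$, we get $d(\lambda_i,N(D,0))\le\varepsilon$. Letting $\varepsilon\downarrow0$ in the compact set $P_\rho$ proves necessity.

Each $\lambda(z)$, together with $\alpha$ and $\beta$, solves a convex quadratic program and is computable in polynomial time [19]. Each nearest point is found among $O((R/\gamma)^k)$ points of $E$, which (A3) allows us to list. A replacement moves $z$ by at most $2R$, so all iterates have polynomial length. □

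We turn to the lower bound. Its basic element is a convex relation between two numbers $t,t'$ and the multipliers of two constraints. Property (a) below will make the constructed problem calm. Property (b) will force its multipliers to perform a computation.

**Definition 10.** A rule $K$ *admits steps* if, for every $c_*\in(0,1)$, there are $\kappa\in(0,1/2]$, $C>0$, and closed convex sets $S_c\subset\mathbb R^2\times(\mathbb R^{k+m})^2$, $c\in[c_*,1]$, with the following properties.

(a) For all $t\le1$ and $z_1,z_2\in D$, there is $(t,t',\lambda_1,\lambda_2)\in S_c$ such that

$$
t-|t|\le t'\le t,\qquad\langle\lambda_j,z_j\rangle\le0,\qquad\|\lambda_j\|\le C(1+|t|),\quad j=1,2.
$$

(b) If $(t,t',\lambda_1,\lambda_2)\in S_c$ and $\lambda_1,\lambda_2\in K$, then $t-|t|\le t'\le t$. If moreover $(1-\kappa)c\le t\le c$, then $t'\le(1-\kappa)c$.

The next lemma is the core of the argument. We give two constraints the shares $t$ and $c-t$ of an omitted normal vector. Nondegeneracy makes the first multiplier vanish at $t=0$. It makes the second vanish at $t=c$, and there the first must move away from the omitted vector.

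**Lemma 11.** *Assume (A2). Let $K$ be a nondegenerate rule that contains $\widehat N(D,0)$ but not $N(D,0)$. Then $K$ admits steps.*

*Proof.* By (2) and the closedness of $K$, there are $z^0=(w^0,\Pi(w^0))$ and $\lambda^0\in\widehat N(D,z^0)\setminus K$. Since $K\supset\widehat N(D,0)$, we have $w^0\ne0$, and we may take $\|w^0\|=1$. Put

$$
\psi(w):=-\langle\lambda^0,(w,\Pi(w))\rangle,\qquad\varphi:=\psi'(w^0;\cdot).
$$

Because $\lambda^0$ is a Fréchet normal at $z^0$, we have $\varphi\ge0$. Homogeneity gives $\varphi(\pm w^0)=\pm\psi(w^0)$, so $\psi(w^0)=0$.

Let $\delta:=\min\{1,d(\lambda^0,K)\}$. Since $K$ is a closed nondegenerate cone, the first component of its elements is bounded by a constant times the second. Hence there is a Lipschitz constant $L\ge1$ of $\psi$ such that

$$
t\lambda^0+(a,0)\in K\quad\Longrightarrow\quad\delta t\le\|a\|\le L|t|. \tag{6}
$$

Given $c_*$, put $\theta:=\delta c_*/24$. By Proposition 1, there is $h\in(0,1]$ with $|\psi(w^0+v)-\varphi(v)|\le\theta\|v\|$ for $\|v\|\le h$. Applying this to $v/(1+\sigma)$ and using homogeneity, we obtain

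$$
|\psi((1+\sigma)w^0+v)-\varphi(v)|\le\theta h\qquad\text{for all }\sigma\ge0,\ \|v\|\le h. \tag{7}
$$

Put $\kappa:=h\delta/(12L)$. Let $S_c$ consist of all $(t,t',\lambda_1,\lambda_2)$ with

$$
\lambda_1=t\lambda^0+(a,0),\qquad\lambda_2=(c-t)\lambda^0+(b,0),\qquad t'=t-\langle a,w^0\rangle/L,
$$

where $a,b\in\mathbb R^k$ satisfy

$$
\langle a,w^0\rangle\ge0,\qquad\langle a+b,w^0\rangle\ge h\|a+b\|-2\theta h(2-t). \tag{8}
$$

This set is closed and convex.

*Property (a).* Let $t\le1$ and $z_j=(w_j,\Pi(w_j))$. Define

$$
\begin{aligned}
X_1&:=\{a\mid\|a\|\le L|t|,\ \langle a,w_1\rangle\le t\psi(w_1)\},\\
X_2&:=\{b\mid\|b\|\le L|c-t|,\ \langle b,w_2\rangle\le(c-t)\psi(w_2)\}.
\end{aligned}
$$

Apply Lemma 4 to $t\psi$ and to $(c-t)\psi$, and then use (7). For $\sigma\ge0$ and $\|v\|\le h$, this gives

$$
\begin{aligned}
\max_{(a,b)\in X_1\times X_2}&\big\{\langle a,(1+\sigma)w^0+v\rangle+\langle b,w^0+v\rangle\big\}\\
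&\ge t\psi((1+\sigma)w^0+v)+(c-t)\psi(w^0+v)\\
&\ge c\varphi(v)-\theta h(|t|+|c-t|)\\
&\ge-2\theta h(2-t).
\end{aligned}
$$

The last inequality holds because $\varphi\ge0$ and both $|t|$ and $|c-t|$ are at most $2-t$.

By Proposition 2(i), a single pair $(a,b)\in X_1\times X_2$ achieves this bound for all $\sigma$ and $v$. That is exactly (8). Membership in $X_1\times X_2$ gives $\langle\lambda_j,z_j\rangle\le0$ and the norm bounds with $C=\|\lambda^0\|+L$. Finally, $0\le\langle a,w^0\rangle\le L|t|$ gives the bounds on $t'$.

*Property (b).* If $\lambda_1,\lambda_2\in K$, then (6) and (8) give $0\le\langle a,w^0\rangle\le L|t|$. Hence $t-|t|\le t'\le t$.

Suppose also that $(1-\kappa)c\le t\le c$. By (6), we have $\|a\|\ge\delta c/2$ and $\|b\|\le L\kappa c$. Then (8) and $c\ge c_*$ yield

$$
\langle a,w^0\rangle\ge h\|a\|-2\|b\|-4\theta h\ge h\delta c\Big(\frac12-\frac16-\frac16\Big)=2L\kappa c.
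$$

Thus $t'\le c-2\kappa c\le(1-\kappa)c$. □

A chain of steps computes the positive part of a number.

**Lemma 12.** *Suppose that $K$ admits steps, and let $\eta\in(0,1)$. There are $\nu\in\mathbb N$ and a compact convex set $\Gamma\subset[-20,1]\times[0,1]\times(\mathbb R^{k+m})^{2\nu}$ with the following properties.*

(i) *For all $s\in[-20,1]$ and $z\in D^{2\nu}$, there is $(s,y,\lambda)\in\Gamma$ with $\langle\lambda_j,z_j\rangle\le0$ for all $j$.*

(ii) *If $(s,y,\lambda)\in\Gamma$ and $\lambda\in K^{2\nu}$, then $|y-s_+|\le\eta$.*

*Proof.* Put $\tau:=\eta/20$ and $c_*:=\tau\eta$, and take $\kappa$, $C$, and $S_c$ from Definition 10. Let $c_j:=(1-\kappa)^j$, and let $\nu$ be the first index with $c_\nu\le c_*$. Call $(t_0,\dots,t_\nu,\lambda)$ a *chain* if all $|t_j|\le2^\nu$, all $\|\lambda_j\|\le C(1+2^\nu)$, and

$$
(t_j,t_{j+1},\lambda_{2j+1},\lambda_{2j+2})\in S_{c_j},\qquad j=0,\dots,\nu-1.
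$$

Chains form a compact convex set. Let $\Gamma$ consist of all $(s,y,\lambda)$ with $s\in[-20,1]$ and $y\in[0,1]$ for which some chain with these multipliers satisfies

$$
t_0=y-\eta,\qquad t_\nu=\tau(s-y). \tag{9}
$$

Then $\Gamma$ is compact and convex.

(i) Repeated use of property (a) gives two chains with $\langle\lambda_j,z_j\rangle\le0$ for all $j$. The first has $t_0=-\eta$ and $t_\nu\le-\eta\le\tau s$. The second has $t_0=1-\eta$ and $t_\nu\ge0\ge\tau(s-1)$. Their convex combination with weights $1-y$ and $y$ has $t_0=y-\eta$ and retains the inequalities $\langle\lambda_j,z_j\rangle\le0$. Along it, $t_\nu-\tau(s-y)$ is affine in $y$, nonpositive at $y=0$, and nonnegative at $y=1$. So (9) holds for some $y$.

(ii) We have $t_0\le c_0$. Suppose $t_j\le c_j$. If $t_j<c_{j+1}$, then $t_{j+1}\le t_j<c_{j+1}$. Otherwise the second part of property (b) gives $t_{j+1}\le c_{j+1}$. Hence $t_\nu\le c_*$, that is, $s\le y+\eta$.

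If $y<\eta$, the assertion follows. If $y\ge\eta$, then $t_0\ge0$, and property (b) gives $t_j\ge0$ for all $j$. Thus $y\le s\le y+\eta$. □

**Theorem 13.** *A rule that admits steps is PPAD-hard. This holds already for one objective and linear maps $f,g,q_i$ whose coefficients belong to a fixed finite set of rationals.*

*Proof.* Take $\Gamma$ from Lemma 12 with $\eta=10^{-3}$. By compactness and Lemma 12(ii), there is $\gamma>0$ such that

$$
d((s,y,\lambda),\Gamma)\le3\gamma,\quad\max_jd(\lambda_j,K)\le3\gamma\quad\Longrightarrow\quad|y-s_+|\le2\eta. \tag{10}
$$

Fix a rational polytope $\Gamma'$ with $\Gamma+\gamma\mathbb B\subset\Gamma'\subset\Gamma+2\gamma\mathbb B$. It depends only on $\Phi$ and $K$, so the reduction needs only its finite list of vertices.

*Construction.* Consider an instance of Pure-Circuit. To each node $o$ attach two points of $\Gamma'$, with first two coordinates $(s_o',y_o')$ and $(s_o,y_o)$, and impose

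$$
s_o=1-20y_o'. \tag{11}
$$

For a NOR gate with inputs $a,b$ and output $o$, impose

$$
s_o'=\tfrac12\big(y_a+y_b-\tfrac12\big). \tag{12}
$$

For a PURIFY gate with input $a$ and outputs $o_1,o_2$, impose

$$
s_{o_1}'=\tfrac13-y_a,\qquad s_{o_2}'=\tfrac23-y_a. \tag{13}
$$

Represent each point by nonnegative weights on the vertices of $\Gamma'$, and collect all weights in $\beta$. Require that the weights of each point sum to one, that $\lambda$ list the multiplier coordinates of all points, and that (11)–(13) hold. These linear equations can be written as

$$
e+A^T\beta+J^T\lambda=0,\qquad\beta\ge0. \tag{14}
$$

System (14) is equation (4) at $\hat x=0$ for the problem with $f(x)=\langle e,x\rangle$, $g(x)=Ax$, and $(q_1,\dots,q_l)(x)=Jx$. This problem is constructed in polynomial time.

*Calmness.* Fix $z\in D^l$. When all the coordinates $y_o,y_o'$ lie in $[0,1]$, the right sides of (11)–(13) lie in $[-20,1]$. Map such a vector of coordinates to the set of all vectors of second coordinates that Lemma 12(i) allows for these right sides and this $z$. This map has a closed graph and nonempty convex values. By Proposition 2(ii), there are points of $\Gamma$ satisfying (11)–(13) with $\langle\lambda_i,z_i\rangle\le0$ for all $i$.

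Put $\gamma':=\gamma/(2\nu)$, and subtract $\gamma'z_i/\|z_i\|$ from $\lambda_i$ whenever $z_i\ne0$. The points remain in $\Gamma'$. We obtain a solution of (14) with

$$
\langle\lambda_i,z_i\rangle\le-\gamma'\|z_i\|,\qquad\|(\beta,\lambda)\|_\infty\le\rho, \tag{15}
$$

where $\rho\ge1$ depends only on $\Gamma'$.

Now let $Ax+u\le0$ and $\tilde z:=Jx+v\in(\operatorname{gph}\Phi)^l$. Write $\tilde z_i=(w_i,\Phi(w_i))$, and use (15) with $z_i=(w_i,\Pi(w_i))$. Then

$$
\begin{aligned}
f(x)=-\langle\beta,Ax\rangle-\langle\lambda,Jx\rangle&\ge\langle\beta,u\rangle+\langle\lambda,v\rangle-\langle\lambda,\tilde z\rangle\\
&\ge-\rho\|(u,v)\|_1+\sum_i\big(\gamma'\|w_i\|-\rho\|\Phi(w_i)-\Pi(w_i)\|_1\big).
\end{aligned}
$$

By Proposition 1, the sum is nonnegative for $(x,v)$ near $0$. So the problem is calm at $0$ with modulus $\rho$.

*Decoding.* Let $(\beta,\lambda)$ be an $\varepsilon$-multiplier for $K$. Each point represented by $\beta$ is within $O(\varepsilon)$ of $\Gamma'$, and its multiplier coordinates are within $O(\varepsilon)$ of $K$. The implied constants depend only on $\Gamma'$. Fix $\varepsilon\le\eta$ so small that (10) applies to all these points.

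Equations (11)–(13) hold up to $\eta$. Writing $\bar s_o$ for the right side of the equation for $s_o'$, we obtain

$$
|y_o'-(\bar s_o)_+|\le3\eta,\qquad|y_o-(1-20y_o')_+|\le3\eta.
$$

Hence $|y_o-(1-20(\bar s_o)_+)_+|\le63\eta<0.1$. In particular, $y_o>-0.1$ for every node, and

$$
\bar s_o\le0\ \Longrightarrow\ y_o>0.9,\qquad\bar s_o\ge\tfrac1{20}\ \Longrightarrow\ y_o<0.1. \tag{16}
$$

Assign to $o$ the value $0$ if $y_o<0.1$, the value $1$ if $y_o>0.9$, and $\bot$ otherwise.

At a NOR gate, two inputs $0$ give $\bar s_o<0$, and an input $1$ gives $\bar s_o>0.15$.

At a PURIFY gate, the input $0$ makes both $\bar s_{o_1}$ and $\bar s_{o_2}$ exceed $0.2$, and the input $1$ makes both negative. For any input, either $y_a\ge1/2$ and $\bar s_{o_1}<0$, or $y_a<1/2$ and $\bar s_{o_2}>1/6$.

By (16), all gates are satisfied. □

We can now state the main result.

**Theorem 14.** *Assume (A1)–(A3), and let $K$ be a necessary nondegenerate rule.*

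(i) *If $K\supset N(D,0)$, then $K$ is tractable.*

(ii) *If $K\not\supset N(D,0)$, then $K$ is PPAD-hard.*

*Consequently, unless every problem in PPAD can be solved in polynomial time, $N(D,0)$ is the smallest rule that is necessary, nondegenerate, and tractable.*

*Proof.* Part (i) follows from Theorem 9. Part (ii) follows from Proposition 8, Lemma 11, and Theorem 13. The rule $N(D,0)$ is necessary by Theorem 9, and it is nondegenerate because $\Pi$ is Lipschitz. The last assertion now follows from Proposition 3. □

**Remark 15.** One always has $N(D,0)\subset N(\operatorname{gph}\Phi,0)$ [20, Proposition 6.27]. The smaller cone already appears in optimality conditions in [6, 7]. Thus, under (A1) and (A3), the M-stationarity condition of [2, Theorem 15] is tractable for (1). It is exactly the threshold in Theorem 14 when $\Phi$ is positively homogeneous.

In general the threshold can be strictly sharper. For $\Phi(w)=(\min\{w_2,w_1^2\})_+$ we have $\Pi=0$, so $N(D,0)=\{0\}\times\mathbb R$. On the other hand, $(0,1,-1)\in N(\operatorname{gph}\Phi,0)$.

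**Remark 16.** Rules that couple a fixed number of constraints are covered by replacing $\Phi$ with $\Phi\times\dots\times\Phi$. Conditions that use several multipliers at once, such as $\mathcal Q_M$-stationarity [7], are not rules in the sense of Definition 6. The degree of the polynomial in Theorem 9 depends on $k$, and that theorem makes no claim about computing exact multipliers.

## 4. Applications

We specialize the dichotomy to complementarity constraints and to weak vector variational inequality constraints.

Let $Q:\mathbb R^k\rightrightarrows\mathbb R^k$ be maximal monotone. The resolvent $(I+Q)^{-1}$ is defined everywhere and is $1$-Lipschitz [1], and

$$
v\in Q(y)\iff(y+v,y)\in\operatorname{gph}(I+Q)^{-1}. \tag{17}
$$

This change of coordinates alters $\varepsilon$ and $\rho$ only by constant factors. A multiplier $(a,b)$ for the right side corresponds to the multiplier $(y^*,v^*)=(a+b,a)$ for the left side. Hence Theorem 14 gives the following result.

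**Corollary 17.** *Let $Q$ be maximal monotone and semialgebraic, and let $T$ be the tangent cone to $\operatorname{gph}Q$ at a fixed rational point. Consider constraints $q_i(x)\in\operatorname{gph}Q$ for which every $q_i(\hat x)$ equals that point. Let $K$ be a necessary rule that contains no nonzero vector $(y^*,v^*)$ with $y^*=v^*$. Then $K$ is tractable if $K\supset N(T,0)$, and PPAD-hard otherwise.*

### 4.1. Applications to (MOPCC)

Let $\Theta\subset\mathbb R^k$ be a closed convex semialgebraic cone with dual cone $\Theta^*$. Examples are an orthant, a second-order cone, and a positive semidefinite cone of fixed size. Put

$$
C_\Theta:=\{(a,b)\in\Theta\times\Theta^*\mid\langle a,b\rangle=0\},
$$

and consider the problem with complementarity constraints

$$
\text{(MOPCC)}\qquad\min f(x)\quad\text{s.t.}\quad g(x)\in-\mathbb R^r_+,\qquad(G_i(x),H_i(x))\in C_\Theta,\quad i=1,\dots,l, \tag{18}
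$$

at a point where all $G_i$ and $H_i$ vanish. As is customary, we write multipliers as $(\mu_i,\nu_i):=-\lambda_i$. Then M-stationarity is the rule $M_\Theta:=-N(C_\Theta,0)$. See [21–23] for its explicit form in the three examples.

**Corollary 18.** *Let $K$ be a necessary rule for (18) such that $\langle\mu,\nu\rangle\ge0$ for all $(\mu,\nu)\in K$. Then $K$ is tractable if $K\supset M_\Theta$, and PPAD-hard otherwise. In particular, every necessary rule strictly sharper than M-stationarity is PPAD-hard.*

*Proof.* Apply Corollary 17 at the origin with $Q=N(\Theta,\cdot)$ and $q_i=(G_i,-H_i)$. Here $T=\operatorname{gph}Q$ and $(\mu,\nu)=(-y^*,v^*)$. If $y^*=v^*$, then $\langle\mu,\nu\rangle=-\|\nu\|^2$, which forces $\mu=\nu=0$ on $K$. For the last assertion, every closed subcone of $M_\Theta$ is nondegenerate. □

For ordinary complementarity, where $\Theta=\mathbb R_+$, we can classify all necessary rules, degenerate or not. In this case

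$$
M:=M_\Theta=\mathbb R^2_+\cup\{(\mu,\nu)\mid\mu\nu=0\}.
$$

**Theorem 19.** *Let $\Theta=\mathbb R_+$, and let $K\subset\mathbb R^2$ be a necessary rule for (18). If $K$ contains $M$, the half-plane $\{\mu\ge0\}$, or the half-plane $\{\nu\ge0\}$, then $K$ is tractable. Otherwise $K$ is PPAD-hard.*

*Proof.* Lemma 7 with all $z_i=(1,0)$ gives a solution of (4) with all $\mu_i\ge0$. Linear programming finds one. The other half-plane is symmetric, and Theorem 9 handles $M$.

Suppose that $K$ contains none of the three sets. By Proposition 8, it contains $\mathbb R^2_+$. By symmetry, we may therefore assume that $(-1,0)\notin K$. Since $K$ is closed and does not contain $\{\mu\ge0\}$, it also omits some vector $(1,b)$.

Put $L:=\max\{1,1/d((1,b),K)\}$. In the coordinates $(\mu,\nu)$, and independently of $c$, define

$$
S_c:=\big\{(t,\ t-y/L,\ t(-1,0)+y(1,b),\ 0)\mid t\in\mathbb R,\ y\ge0\big\}.
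$$

For property (a), we need $\langle(y-t,yb),z_1\rangle\ge0$. Take $y=t$ if $t>0$ and $z_1$ is a positive multiple of $(1,0)$. Take $y=0$ in all other cases.

For property (b), suppose that $t(-1,0)+y(1,b)\in K$. Then $y\,d((1,b),K)\le|t|$, so $y\le L|t|$. If $t>0$, we also have $y\|(1,b)\|\ge t\,d((-1,0),K)$. Hence $t'\le(1-\kappa)t$ for a constant $\kappa\in(0,1/2]$.

Thus $K$ admits steps, and Theorem 13 applies. □

In particular, the sign conditions of [4] that lie strictly between strong and M-stationarity are PPAD-hard when the same one is imposed at every index. The two half-planes are necessary and tractable but do not contain $M$. So nondegeneracy cannot be removed from the last assertion of Theorem 14.

### 4.2. Applications to (MOPWVVI)

Consider the problem

$$
\text{(MOPWVVI)}\qquad\min f(x)\quad\text{s.t.}\quad g(x)\in-\mathbb R^r_+,\qquad x\in\widetilde\Theta. \tag{19}
$$

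Here $\widetilde\Theta$ is the solution set of the weak vector variational inequality given by continuously differentiable maps $F_1,\dots,F_s$ on a closed convex set $\Theta$. If $\hat x\in\widetilde\Theta$, there is $\zeta\in\Delta_s$ such that $\hat x$ satisfies

$$
0\in F_\zeta(x)+N(\Theta,x),\qquad F_\zeta:=\sum_j\zeta_jF_j. \tag{20}
$$

The optimality condition in [2, Theorem 24] is obtained by replacing $x\in\widetilde\Theta$ with (20).

**Corollary 20.** *Let $\Theta=\Theta_1\times\dots\times\Theta_l$, with factors taken from a fixed finite list of closed convex semialgebraic sets. Suppose that $\hat x$, $\zeta$, and the values and derivatives of the data at $\hat x$ are rational. Suppose also that the problem with constraint (20) is calm at $\hat x$ with modulus $\rho$. Then, in time polynomial in the input length and $\rho/\varepsilon$, one can compute $\alpha\in\Delta_p$, $\beta\ge0$, and $(x^*,y^*)$ such that*

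$$
\nabla f(\hat x)^T\alpha+A^T\beta+x^*+\nabla F_\zeta(\hat x)^Ty^*=0
$$

*and each $(x_i^*,-y_i^*)$ is within $\varepsilon$ of $N(T_i,0)$. Here $T_i$ is the tangent cone to $\operatorname{gph}N(\Theta_i,\cdot)$ at $(\hat x_i,-F_\zeta(\hat x)_i)$.*

*Proof.* Apply (17) to each factor and translate the reference point to the origin. The proofs of Lemma 7 and Theorem 9 do not use that the constraints share the same map. They need only bounded dimensions, a common Lipschitz constant, and (A3) uniformly in $i$. The resolvents are $1$-Lipschitz. Their directional derivatives are semialgebraic jointly in the base point and the direction, which gives the uniform version of (A3). □

By Remark 15, these are $\varepsilon$-accurate multipliers for the coderivative condition of [2, Theorem 24].
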